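# Which Convex Similarity Functions Permit Case-Based Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A case-based decision-maker chooses repeatedly from an interval of acts. Payoffs are bounded and their mean is continuous in the act. I determine all continuous, convex, distance-based similarity functions for which some aspiration rule drives her average payoff to the maximum, in every such problem and however ties are broken. The only obstruction is a finite set of interior acts that is closed under shifts by the distances at which the function bends. When there is no such set, one explicit rule succeeds. The rules of Gilboa and Schmeidler, in contrast, are not optimal in this sense for any continuous similarity function. The positive result extends to positive definite similarity in any dimension, provided that the equilibrium measure has full support.

## 1 Introduction

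In the theory of Gilboa and Schmeidler (1995, 1997), an act is judged by how similar acts have performed relative to an aspiration level. Gilboa and Schmeidler (1996) prove that a suitably adapted aspiration level leads to expected utility maximization in the long run. They assume that acts are finite in number and that distinct acts have similarity zero.

Guerdjikova (2004) lets the acts form an interval and lets similarity fall with distance. She finds that concavity confines choice to the corners. A function that is concave up to the distance $1/l$ and zero beyond it leads instead to the best act on a grid of mesh $1/l$. She reads this as support for case-based optimization under convex similarity. Guerdjikova (2008) modifies the aspiration rule and obtains approximate optimality, with a precision that depends on the similarity function.

Her positive result, however, rests on a kink, which generates the grid and keeps the decision-maker on it. I ask which convex functions lead to the maximal payoff itself, and what happens when there is no kink. The answers are as follows.

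1. With noisy payoffs, the Gilboa–Schmeidler rules fail almost surely for every continuous similarity function, if the best act is unique and lies outside a fixed countable set. Under smooth, strictly convex similarity, the decision-maker either retreats to the corners or wanders over the whole interval, with frequencies that I compute.

2. For convex similarity, an optimal aspiration rule exists if and only if the bends of the function admit no finite invariant set of interior acts. One rule works whenever any rule does.

3. In several dimensions, convexity in the distance is not enough. On a cube, exponential similarity permits optimal learning with the city-block distance. With the Euclidean distance it does not, for any rule that keeps the aspiration level at or above the worst payoff experienced.

The proofs use the equilibrium measure of potential theory, which is the diversity-maximizing measure of Leinster and Roff (2021). Its basic properties for convex kernels are due to Gatheral, Schied and Slynko (2012). The squared-norm estimates follow Blackwell (1956) and the work on greedy energy sequences and kernel herding (López García and Saff 2010; Chen, Welling and Smola 2010). Unlike in herding, cases here carry weights of both signs, and each change of the aspiration level reweights the entire past. Lemma 3 handles this difficulty. Algorithms that can sample acts at will are known to learn on a continuum (Kleinberg 2004). Here the aspiration level is the only instrument.

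## 2 The Model

The set of acts $A\subset\mathbb R^d$ is compact and convex and has more than one point. The similarity function $s:A\times A\to[0,1]$ is continuous and symmetric, with $s(a,b)=1$ if and only if $a=b$.

A *problem* is a Borel family $(\Pi_a)$ of distributions on $[0,1]$ whose mean $\mu_a$ is continuous in $a$. Let $\mu^*=\max_a\mu_a$. The problem is *noisy* if every $\Pi_a$ has a density bounded below on $[0,1]$ by a common constant $\theta>0$.

In period $t$ the decision-maker chooses $a_t$ and receives $u_t$, which has distribution $\Pi_{a_t}$ given the past. An *aspiration rule* then sets $\bar u_t$ as a Borel function of the memory $(a_\tau,u_\tau)_{\tau\le t}$. The next act $a_{t+1}$ maximizes
$$U_t(a)=\sum_{\tau\le t}s(a,a_\tau)(u_\tau-\bar u_t).$$
A *selection* fixes $a_1$ and breaks ties as a Borel function of the memory. Write
$$Y_t=\frac1t\sum_{\tau\le t}u_\tau,\qquad \pi_t=\frac1t\sum_{\tau\le t}\delta_{a_\tau}$$
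for the average payoff and the choice frequencies.

A rule is *optimal for $s$* if $Y_t\to\mu^*$ almost surely, for every problem and every selection. Equivalently, for each $\varepsilon>0$ the frequency of acts with $\mu_a\le\mu^*-\varepsilon$ almost surely tends to zero.

Let $X_t(a)$ be the average payoff of an act $a$ that has been tried by period $t$, and let $X_t=\max_aX_t(a)$. The Gilboa–Schmeidler rules are
$$\bar u_t=\begin{cases}\beta\bar u_{t-1}+(1-\beta)X_t,&t\notin N,\\ X_t+h,&t\in N,\end{cases}\tag{1}$$
where $\bar u_0\ge0$, $\beta\in(0,1)$, $h>0$, and $N\subset\mathbb N$ has density zero. Their first rule is the case $N=\emptyset$.

For finite signed measures on $A$, put $\langle\sigma,\sigma'\rangle=\iint s\,d\sigma\,d\sigma'$. The following assumptions apply only where stated.

**Assumption 1** *$\|\sigma\|^2:=\langle\sigma,\sigma\rangle>0$ for every $\sigma\ne0$.*

Under assumption 1, weak convergence and convergence in this norm coincide on sets of bounded total variation, by weak compactness and the continuity of $s$. A unique probability measure $\nu$ has minimal norm. It is the *equilibrium measure*. By the first-order condition, its potential $p(a)=\int s(a,b)\,\nu(db)$ satisfies
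$$p\ge c:=\|\nu\|^2\ \text{ on }A,\qquad p=c\ \text{ on }\operatorname{supp}\nu .$$
Call $s$ *balanced* if $p$ is constant. Full support of $\nu$ implies that $s$ is balanced.

**Assumption 2** *$A=[0,1]$ and $s(a,b)=f(|a-b|)$, with $f$ convex and nonincreasing.*

Assumption 2 implies assumption 1, see lemma 1. A *bend* of $f$ is a distance $r\in(0,1)$ such that $f$ is not affine on any neighborhood of $r$. Let $D$ be the set of bends. A set $F\subset[0,1]$ is *invariant* if
$$x\in F,\quad x'\in[0,1],\quad |x-x'|\in D\quad\text{imply}\quad x'\in F.$$
A *blind set* is a nonempty finite invariant set that contains neither $0$ nor $1$.

## 3 Learning with the Gilboa–Schmeidler Rules

**Proposition 1** *Fix $s$, a rule (1) and a selection. There is a countable set $Z\subset A$ such that $P\{Y_t\to\mu^*\}=0$ in every noisy problem with a unique best act $a^*\notin Z$. In particular, (1) is not optimal for any $s$.*

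To approach $a^*$, the decision-maker must keep trying new acts near it. Sooner or later one of them is lucky, and the aspiration level rises above $\mu^*$. All her experience near $a^*$ then counts against that region. Only a return to the lucky act could correct its record, and she does not return. Guerdjikova (2004) observed that the first payoff can distort aspirations permanently. On a continuum, every new act carries this danger.

For smooth convex functions the outcome can be described explicitly.

**Proposition 2** *Let assumption 2 hold, with $f$ strictly convex and differentiable on $(0,1)$. In a noisy problem, under (1) and any selection, almost surely one of the following occurs.*

*(a) From some period on, only $0$ and $1$ are chosen.*

*(b) $X_t\to1$, and*
$$\pi_t\to\kappa\,\frac{\nu(da)}{1-\mu_a}\ \text{ weakly},\qquad Y_t\to1-\kappa,\qquad\text{where }\ \frac1\kappa=\int\frac{\nu(da)}{1-\mu_a}.\tag{2}$$

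*The limit measure in (2) has full support. If $N=\emptyset$, the probability of (b) tends to $1$ as $\bar u_0\to\infty$.*

Formula (2) extends the inverse-shortfall frequencies of Gilboa and Pazgal (2001). A high initial aspiration level, which produces optimality with finitely many dissimilar acts, here produces permanent wandering.

For $f(x)=e^{-\lambda x}$, the measure
$$\nu_\lambda=\frac{\delta_0+\delta_1+\lambda\,\mathrm{Leb}}{2+\lambda}$$
has constant potential and is therefore the equilibrium measure. As $\lambda\to\infty$, $s$ approaches the degenerate similarity function. Yet the payoff in (2) tends to $1-\big(\int_0^1(1-\mu_a)^{-1}da\big)^{-1}$, which is below $\mu^*$ unless $\mu$ is constant.

## 4 Learning with a Slowly Rising Aspiration Level

Let $h_t\in(0,1]$, with $h_t\to0$ and $th_t$ nondecreasing. Consider the rule
$$\bar u_1=u_1+h_1,\qquad \bar u_t=\min\Big\{\bar u_{t-1}+\frac1{t\ln t},\ Y_t+h_t\Big\}\quad\text{for }t\ge2.\tag{3}$$
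The first term expresses ambition, since it lets aspirations drift upwards. The second expresses realism, since it ties them to the overall average payoff. A single lucky draw has little effect on either.

**Proposition 3** *Let assumption 1 hold.*

*(a) If $\operatorname{supp}\nu=A$, then (3) is optimal for some sequence $(h_t)$ that depends only on $s$.*

*(b) If $s$ is not balanced, then no rule that always satisfies $\bar u_t\ge\min_{\tau\le t}u_\tau$ is optimal.*

Every convex function is balanced, so part (b) does not apply to this class. The main result classifies convex functions completely, with no restriction on the rule.

**Proposition 4** *Let assumption 2 hold. The following are equivalent.*

*(i) Some aspiration rule is optimal for $s$.*

*(ii) Rule (3) with $h_t=1/\sqrt{\ln(t+2)}$ is optimal for $s$.*

*(iii) $\operatorname{supp}\nu=[0,1]$.*

*(iv) There is no blind set.*

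*If a blind set exists and ties are broken towards the act closest to the last one, then for each $a_1$ there is an open interval that is never entered, under any rule and in any problem.*

Condition (iv) is often easy to check.

**Corollary 1** *Let assumption 2 hold.*

*(a) If $f$ is not piecewise linear (with finitely many pieces) on $[0,\frac12]$, an optimal rule exists.*

*(b) If all bends are integer multiples of one number, no optimal rule exists.*

*(c) If $D=\{r_1,r_2\}$ with $r_1/r_2$ irrational, an optimal rule exists if and only if $r_1+r_2\le1$.*

Thus a piecewise linear convex function with kinks at $1/2$ and $1/\sqrt5$ permits optimal learning. Moving the second kink to $2/5$ or to $1/\sqrt3$ makes it impossible. The threshold in (c) is the one in the periodicity theorem of Fine and Wilf (1965).

Proposition 3 also separates similarity functions of the exponential form axiomatized by Billot, Gilboa and Schmeidler (2008).

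**Corollary 2** *Let $A=[0,1]^d$ and $\lambda>0$. For $s=e^{-\lambda|a-b|_1}$, rule (3) is optimal for suitable $(h_t)$. No rule with $\bar u_t\ge\min_{\tau\le t}u_\tau$ is optimal for $s=e^{-\lambda|a-b|_2}$ with $d\ge2$, or for $s=e^{-\lambda|a-b|_2^2}$ with $d\ge1$.*

## 5 Conclusion

Convexity does not rescue the Gilboa–Schmeidler rules on a continuum of acts. It does permit optimal learning under a different rule, unless the bends create a blind set. A single kink, which yields a grid approximation, is one of the cases in which the maximum cannot be guaranteed.

Outside the convex class, my results leave open the functions that violate assumption 1 and the balanced functions whose equilibrium measure lacks full support. The counterexample in proposition 3(b) has riskless payoffs. I make no claim about the speed of learning.

## Appendix

By Azuma's inequality and the Borel–Cantelli lemma, for each bounded Borel function $g$,
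$$\sum_{\tau\le t}g(a_\tau)(u_\tau-\mu_{a_\tau})=O(\sqrt{t\ln t})\quad\text{a.s.}\tag{4}$$
In particular, $\limsup Y_t\le\mu^*$ almost surely. A *test function* is a 1-Lipschitz function $g:A\to[-1,1]$.

**Remark 1** Under (1), $X_t\ge x$ implies $(x-\bar u_t)^+\le\beta(x-\bar u_{t-1})^+$. Moreover,
$$|\bar u_t-H|\le\beta|\bar u_{t-1}-H|+|X_t-H|+h\mathbf 1_N(t).$$
Summing shows that $X_t\to H$ implies $\sum_{\tau\le t}|\bar u_\tau-H|=o(t)$.

**Remark 2** Let assumption 1 hold and let $s$ be balanced. Put
$$\varphi_a=\delta_a-\nu,\qquad y_t=\sum_{\tau\le t}(u_\tau-\bar u_t)\varphi_{a_\tau}.$$
Then $\langle\varphi_a,\varphi_b\rangle=s(a,b)-c$, so $\|\varphi_a\|^2=1-c\le1$ for all $a$. The function $a\mapsto\langle y_t,\varphi_a\rangle$ differs from $U_t$ by a constant and has $\nu$-integral zero. Hence, under any rule,
$$\langle y_t,\varphi_{a_{t+1}}\rangle=\max_a\langle y_t,\varphi_a\rangle\ge0.\tag{5}$$

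### Proof of Proposition 1

Step 1 defines $Z$. Step 2 shows that high aspirations repel the decision-maker from $a^*$. Step 3 derives a contradiction.

**Step 1.** The rule and the selection make $a_t$ a Borel function of $(u_1,\dots,u_{t-1})$ that does not depend on the problem. Let $Z$ consist of $a_1$ and all values that one of these functions takes on a set of positive Lebesgue measure. This set is countable. In a noisy problem, $(u_1,\dots,u_{t-1})$ has an absolutely continuous law. So an act $a^*\notin Z$ is almost surely never chosen.

**Step 2.** Consider a path on which $Y_t\to\mu^*$ and (4) holds for $g=1$. Since $a^*$ is the unique best act, $\pi_t\to\delta_{a^*}$ weakly. As $\bar u_t$ is bounded and $s$ is uniformly continuous,
$$\sup_a\big|U_t(a)/t-(\mu^*-\bar u_t)s(a,a^*)\big|\to0.$$
Fix $b\neq a^*$ and let $B=\{a:2s(a,a^*)>1+s(b,a^*)\}$, a neighborhood of $a^*$. Put $\eta=(1-\mu^*)/2>0$ and $\varepsilon=(1-\beta)\eta/2$. Comparing the acts in $B$ with $b$ shows that, for all large $t$,
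$$\bar u_t\ge\mu^*+\varepsilon\quad\text{implies}\quad a_{t+1}\notin B.\tag{6}$$
Also, $X_t\ge Y_t$ and remark 1 give $\bar u_t\ge\mu^*-\varepsilon$ for all large $t$.

**Step 3.** If $a^*$ is never chosen on such a path, infinitely many distinct acts in $B$ are tried. Given the past, each has a first payoff above $\mu^*+\eta$ with probability at least $\theta\eta$. By the conditional Borel–Cantelli lemma, outside a null set this happens in arbitrarily late periods $T$.

Take such a $T$ large. For $t\ge T$, as long as $a_T$ has not been repeated, $X_t\ge\mu^*+\eta$. Remark 1 then gives
$$\bar u_t\ge\mu^*+\eta-\beta(\eta+\varepsilon)\ge\mu^*+\varepsilon.$$
By (6), $a_{t+1}\notin B$, so $a_T$ is not repeated in period $t+1$ either. By induction, $B$ is never visited after $T$. This contradicts $\pi_t\to\delta_{a^*}$. ∎

### Proof of Proposition 2

Two lemmas come first. Positive definiteness and balance in lemma 1 are known from Gatheral, Schied and Slynko (2012), and I include short proofs. The use of convexity on gaps of the support is also standard, see Carazzato and Pratelli (2022).

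**Lemma 1** *Let assumption 2 hold.*

*(a) Assumption 1 holds, and there is a $C$ such that $|\int g\,d\sigma|\le C\|\sigma\|$ for all $\sigma$ and all test functions $g$.*

*(b) $s$ is balanced.*

*(c) If $\operatorname{supp}\nu\ne[0,1]$, there is a blind set.*

**Proof of lemma 1.** (a) By convexity, $f(x)=f(1)+\int(r-x)^+\rho(dr)$ for a nonzero positive measure $\rho$ on $(0,1]$. With $\Phi(x)=\sigma((-\infty,x])$, Fubini's theorem gives
$$\langle\sigma,\sigma\rangle=f(1)\sigma(A)^2+\int\!\!\int_{\mathbb R}\big(\Phi(x)-\Phi(x-r)\big)^2dx\,\rho(dr).$$
On $[0,2]$, $\Phi$ is a telescoping sum of at most $3/r$ translates of $\Phi-\Phi(\cdot-r)$. Therefore
$$\langle\sigma,\sigma\rangle\ge\frac19\int r^2\rho(dr)\cdot\Big(\int_0^1\Phi^2dx+\sigma(A)^2\Big).$$
Both claims follow, since $\int g\,d\sigma=g(1)\sigma(A)-\int_0^1g'\Phi\,dx$.

(b) Let $K=\operatorname{supp}\nu$ and $\alpha=\min K$. If $\alpha>0$, then $f(b)\le f(b-\alpha)$ on $K$, strictly near $b=\alpha$. This gives $p(0)<p(\alpha)=c$, which is impossible. So $0\in K$, and likewise $1\in K$.

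Let $I$ be a component of $[0,1]\setminus K$. For each $b\in K$, the function $s(\cdot,b)$ is convex on $\bar I$. Hence $p$ is convex there. It equals $c$ at both endpoints and is at least $c$, so $p=c$ on $I$.

(c) Fix $x\in I$. The height at $x$ of the chord of $s(\cdot,b)$ over $\bar I$, minus $s(x,b)$, is continuous and nonnegative in $b\in K$. Its $\nu$-integral is zero, so it vanishes on $K$. Thus $s(\cdot,b)$ is affine on $I$, and $|x-b|\notin D$. This proves that $K$ is invariant.

Let $\ell=\max_{x\in[0,1]}\operatorname{dist}(x,K)>0$, and let $F$ be the set of maximizers. These are the midpoints of the longest gaps, so $F$ is a nonempty finite subset of $(0,1)$. Let $x\in F$, $r\in D$ and $x'=x\pm r\in[0,1]$. Suppose that $|b-x'|<\ell$ for some $b\in K$. Then $b\mp r$ lies in the gap $(x-\ell,x+\ell)$, contrary to the invariance of $K$. Hence $x'\in F$, and $F$ is blind. ∎

**Lemma 2** *Let assumption 1 hold and let $s$ be balanced. Almost surely, the following is true. If $\sum_{\tau\le t}|\bar u_\tau-H|=o(t)$ for some $H>\mu^*$, then $\pi_t\to\kappa_H\,\nu(da)/(H-\mu_a)$ weakly and $Y_t\to H-\kappa_H$, where $\kappa_H$ is the normalizing constant.*

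**Proof of lemma 2.** Let $n_t=\sum_{\tau\le t}(u_\tau-\mu_{a_\tau})\varphi_{a_\tau}$. Apply (4) to a countable dense set of continuous functions. Almost surely $n_t/t\to0$ weakly, and so $\|n_t\|=o(t)$.

Put $z_t=\sum_{\tau\le t}(H-\mu_{a_\tau})\varphi_{a_\tau}$. Then $z_t=-y_t+n_t+(H-\bar u_t)\sum_{\tau\le t}\varphi_{a_\tau}$. Since $0<H-\mu_a\le H$, (5) gives
$$\|z_{t+1}\|^2\le\|z_t\|^2+2H\big(\|n_t\|+t|H-\bar u_t|\big)+H^2.$$
Summing yields $\|z_t\|=o(t)$. With $k_t=\int(H-\mu)\,d\pi_t$, this means that $(H-\mu)\pi_t-k_t\nu\to0$ weakly. Integrating $1/(H-\mu)$ gives $k_t\to\kappa_H$, and hence the limit of $Y_t$. Integrating $g/(H-\mu)$ for continuous $g$ gives the limit of $\pi_t$. ∎

In proposition 2 we have $D=(0,1)$. There is no blind set, so $\operatorname{supp}\nu=[0,1]$.

Realize the $n$-th payoff of the $j$-th distinct act tried as the $\zeta_{j,n}$-quantile of that act's distribution, where the $\zeta_{j,n}$ are independent and uniform on $[0,1]$. The $j$-th act is determined by the variables with first index below $j$. Given that act, its payoffs are therefore i.i.d.

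Steps 1 and 2 show that every interior act is abandoned. Step 3 shows that some leave high records. Steps 4 and 5 conclude.

**Step 1.** *If $a\in(0,1)$ and $X_t(a)<\bar u_t$, then $a$ is never chosen after $t$.*

We have $U_t(x)=Vf(|x-a|)+W(x)$, with $V<0$ and $W$ differentiable at $a$. The directional derivatives of $U_t$ at $a$ to the left and to the right add up to $2Vf'(0+)\in(0,\infty]$. So $a_{t+1}\neq a$. Then $X_{t+1}\ge X_{t+1}(a)=X_t(a)$, and (1) gives $\bar u_{t+1}>X_{t+1}(a)$. The claim follows by induction.

**Step 2.** *Almost surely, no interior act is chosen infinitely often.*

Suppose that $a$ is. By step 1, $d_t=X_t(a)-\bar u_t\ge0$ from its first choice on. After that choice, (1) gives
$$d_t\le\beta\big(d_{t-1}+X_t(a)-X_{t-1}(a)\big).$$
Let $m_n$ and $e_n$ be the values of $X_t(a)$ and $d_t$ at the $n$-th choice of $a$. Then
$$0\le e_n\le\beta(e_{n-1}+m_n-m_{n-1}).$$
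Since $|m_n-m_{n-1}|\le1/n$, there is a $C$ with $e_n\le C/n$ for all $n$. Also $m_n\to\mu_a>0$.

Choose $k$ with $\beta^kC<\beta\mu_a/3$. Almost surely, for arbitrarily large $n$, the payoffs of $a$ numbered $n+1,\dots,n+k$ are all below $\mu_a/2$. For large $n$, each of them lowers the average by at least $\mu_a/(3n)$. Hence $e_{n+k}\le(\beta^kC-\beta\mu_a/3)/n<0$, a contradiction.

**Step 3.** Let $k$ satisfy $4(k+1)\beta^k<1$, and put
$$x_k=\frac{k(1-\beta^k)}{k+1},\qquad E_j^k=\{\zeta_{j,1},\dots,\zeta_{j,k}>1-\theta\beta^k,\ \ \zeta_{j,k+1}<\theta/2\}.$$
For fixed $k$, these events are independent and have the same positive probability.

*If $E_j^k$ occurs and the $j$-th act $a$ exists and is interior, then $\liminf X_t\ge x_k$.*

Indeed, by the density bound, the first $k$ payoffs of $a$ exceed $1-\beta^k$ and the next is below $1/2$. Suppose that $a$ is chosen for the $(k+1)$-th time in period $t$. Then $X_\tau\ge1-\beta^k$ in the $k$ preceding periods, so remark 1 gives
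$$\bar u_{t-1}\ge1-2\beta^k>\frac{k+1/2}{k+1}\ge X_t(a).$$
Hence $\bar u_t>X_t(a)$. By step 1, $a$ is chosen at most $k+1$ times, so its average never falls below $x_k$.

**Step 4.** If finitely many acts are tried, step 2 gives (a). Suppose that infinitely many are tried. Almost surely, for each $k$ as in step 3, infinitely many $E_j^k$ occur. Since $x_k\to1$, step 3 gives $X_t\to1$. Remark 1 and lemma 2, with $H=1>\mu^*$, give (b).

**Step 5.** Let $N=\emptyset$ and $\varepsilon>0$. Choose $k$ as in step 3 with $x_k>\mu^*$. Choose $J$ so that, with probability at least $1-\varepsilon$, three or more of $E_1^k,\dots,E_J^k$ occur.

Put $S_t=\sum_{\tau\le t}\varphi_{a_\tau}$. If $\bar u_0\ge n\beta^{-n}$, then $\bar u_t\ge n$ for $t\le n$, and (5) gives $\langle S_t,\varphi_{a_{t+1}}\rangle\le t/\bar u_t\le1$. Hence $\|\pi_n-\nu\|^2=\|S_n\|^2/n^2\le3/n$. The probability measures supported on at most $J$ points form a compact set that does not contain $\nu$. So for large $\bar u_0$, more than $J$ acts are tried on every path.

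At most two of these acts are corners. By step 3, $\liminf X_t>\mu^*$ with probability at least $1-\varepsilon$. If only finitely many acts were tried on this event, $X_t$ would converge to some $H>\mu^*$. By remark 1 and lemma 2, $\pi_t$ would then have a limit with full support, which is impossible. So (b) has probability at least $1-\varepsilon$. ∎

### Proof of Proposition 3

Part (a) rests on a deterministic estimate. Under (3), define
$$R_t=t(Y_t+h_t-\bar u_t)\ge0,\qquad L_t=\min\{\|y_t-v\varphi_a\|:a\in A,\ 0\le v\le R_t\}.$$
The vector $y_t$ can be large, because a satisfactory act accumulates a surplus. The quantity $L_t$ measures what remains after a surplus of at most $R_t$ has been removed from one act.

**Lemma 3** *Let assumption 1 hold and let $s$ be balanced. Under (3), for every sequence of payoffs in $[0,1]$,*
$$L_t\le\sqrt{32t}+2\sum_{\tau=2}^t\frac1{\ln\tau}=O\Big(\frac t{\ln t}\Big).$$

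**Proof of lemma 3.** All $\varphi_a$ have the same norm. By (5), for each $v\ge0$ the act $a_{t+1}$ minimizes $\|y_t-v\varphi_a\|$. So $L_t=\|y_t-v\varphi\|$ with $\varphi=\varphi_{a_{t+1}}$ and some $v\in[0,R_t]$. Put
$$\xi=u_{t+1}-\bar u_t,\quad e=(t+1)(\bar u_t-\bar u_{t+1}),\quad\psi=\pi_{t+1}-\nu,\quad\varepsilon=\frac1{\ln(t+1)}.$$
Since $0\le\bar u_t\le2$, we have $|\xi|\le2$. By (3), $e\ge-\varepsilon$. As $\psi$ is an average of vectors $\varphi_a$, we have $\|\psi\|\le1$ and $\langle y_t,\psi\rangle\le\langle y_t,\varphi\rangle$. The definitions and the monotonicity of $th_t$ give
$$y_{t+1}=y_t+\xi\varphi+e\psi,\qquad R_{t+1}\ge R_t+\xi+e\ge v+\xi+e.$$
The aspiration level can fall only if $R_{t+1}=0$. Therefore
$$e>0\quad\text{implies}\quad e\le-(v+\xi).\tag{7}$$

*Case 1: $v+\xi\ge0$.* By (7), $-\varepsilon\le e\le0$. The number $v'=(v+\xi+e)^+$ lies in $[0,R_{t+1}]$ and is within $\varepsilon$ of $v+\xi$. Hence
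$$L_{t+1}\le\|y_{t+1}-v'\varphi\|\le L_t+2\varepsilon.$$

*Case 2: $w:=-(v+\xi)>0$.* Then $v\le2$ and $w\le2$, and (7) gives $e^+\le w$. The vector $q=e^+\psi-w\varphi$ has norm at most $4$. By (5),
$$\langle y_t,q\rangle\le(e^+-w)\langle y_t,\varphi\rangle\le0.$$
Consequently,
$$\|y_t-v\varphi+q\|^2\le L_t^2+2v\|q\|+\|q\|^2\le L_t^2+32.$$
Since $y_{t+1}=y_t-v\varphi+q+\min\{e,0\}\psi$, we get $L_{t+1}\le\|y_{t+1}\|\le\sqrt{L_t^2+32}+\varepsilon$.

In both cases $L_{t+1}\le\sqrt{L_t^2+32}+2\varepsilon$. The bound follows by induction from $L_1\le1$, using $\sqrt{(x+x')^2+32}\le\sqrt{x^2+32}+x'$ for $x,x'\ge0$. ∎

Step 1 chooses $(h_t)$, steps 2 and 3 prove (a), and step 4 proves (b).

**Step 1.** Let $\omega(x)$ be the supremum of $|\int g\,d\sigma|$ over test functions $g$ and signed measures with $|\sigma|(A)\le1$ and $\|\sigma\|\le x$. Then $\omega$ is nondecreasing, $x\le\omega(x)\le1$ for $x\le1$, and $\omega(Cx)\le C\omega(x)$ for $C\ge1$. Moreover, $\omega(x)\to0$ as $x\to0$, because the test functions are compact in the supremum norm and $\|\sigma\|\to0$ implies weak convergence to zero.

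I prove that (3) is optimal whenever
$$\omega(1/\ln t)=o(h_t).\tag{8}$$
The sequence $h_t=\frac1t\max_{\tau\le t}\tau\sqrt{\omega(1/\ln(\tau+2))}$ satisfies (8) and the conditions stated before (3).

**Step 2.** Fix $\eta>0$. Choose a nonzero test function $g\ge0$ that vanishes wherever $\mu_a\le\mu^*-\eta$. Full support gives $\int g\,d\nu>0$.

Suppose that $R_t=0$ and $\bar u_t\le\mu^*-\eta$. Then
$$y_t=\sum_{\tau\le t}(u_\tau-\bar u_t)\delta_{a_\tau}+th_t\nu .$$
Since $g(a)(\mu_a-\bar u_t)\ge0$ for every $a$, (4) gives
$$\int g\,dy_t\ge th_t\int g\,d\nu-O(\sqrt{t\ln t}).$$
The error term is $o(th_t)$, because (8) implies $h_t\ln t\to\infty$.

On the other hand, $|y_t|(A)\le3t$, and $\|y_t\|=L_t$ because $R_t=0$. Lemma 3 and (8) give
$$\int g\,dy_t\le3t\,\omega\big(L_t/(3t)\big)=o(th_t).$$
Almost surely, these two bounds are incompatible for large $t$.

**Step 3.** Thus, for all large $t$, either $\bar u_t>\mu^*-\eta$, or $R_t>0$ and hence $\bar u_t=\bar u_{t-1}+1/(t\ln t)$. As $\sum1/(t\ln t)=\infty$, the aspiration level eventually exceeds $\mu^*-\eta$ and stays above it. Since $Y_t\ge\bar u_t-h_t$, we obtain $\liminf Y_t\ge\mu^*-\eta$. Letting $\eta\to0$ along a sequence proves (a).

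**Step 4.** Let $s$ be unbalanced and let every act pay $1/2$ for sure. Then $\bar u_t\ge1/2$. Use a selection that, among the maximizers of $U_t$, minimizes $\langle\pi_t,\delta_a\rangle$. In this problem, $a_{t+1}$ then minimizes $\langle\pi_t,\delta_a\rangle$ over all of $A$.

The usual argument for greedy sequences now applies. We have $\langle\pi_t,\delta_{a_{t+1}}\rangle\le\langle\pi_t,\nu\rangle\le\sqrt c\,\|\pi_t\|$, so
$$\|(t+1)\pi_{t+1}\|^2\le(\|t\pi_t\|+\sqrt c)^2+1.$$
By induction, $\|t\pi_t\|\le t\sqrt c+\sqrt t$. Since $p\ge c$, it follows that $\|\pi_t-\nu\|^2\le\|\pi_t\|^2-c\to0$. Hence $\langle\pi_t,\delta_a\rangle\to p(a)$ uniformly, and $p(a_t)\to c$.

For small $\varepsilon>0$, the relatively open set $\{p>c+\varepsilon\}$ is nonempty and is visited only finitely often. It therefore contains a nonempty relatively open set that is never visited. Raise the sure payoff continuously on that set only. The path does not change, but now $Y_t=1/2<\mu^*$. ∎

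### Proof of Proposition 4

Lemma 1(c) shows that (iv) implies (iii). By lemma 1(a), $\omega(x)\le Cx$, so $h_t=1/\sqrt{\ln(t+2)}$ satisfies (8). Hence (iii) implies (ii). Clearly (ii) implies (i). It remains to prove the last assertion. That assertion shows that (i) implies (iv), since the unique best act can be placed in the interval that is never entered.

**Step 1.** Let $F$ be blind. For $x\in F$, neither $x$ nor $1-x$ lies in $D$, since otherwise $0$ or $1$ would lie in $F$. The set $D\cup\{0,1\}$ is closed. Choose $\varepsilon>0$ smaller than its distance from all the numbers $x$ and $1-x$ with $x\in F$.

For $|\eta|<\varepsilon$, $x\in F$ and $r\in D$, we then have $x+\eta\pm r\in[0,1]$ if and only if $x\pm r\in[0,1]$. So $F+\eta$ is blind as well. Choose a nonempty open interval $J\subset(-\varepsilon,\varepsilon)$ such that $\Omega=F+J$ does not contain $a_1$. The set $\Omega\subset(0,1)$ is open and invariant.

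**Step 2.** If $b\in[0,1]\setminus\Omega$ and $x\in\Omega$, then $|x-b|\in(0,1)\setminus D$. Hence $s(\cdot,b)$ is affine on each component of $\Omega$.

Suppose that $a_1,\dots,a_t\notin\Omega$. Then $U_t$ is affine on each component, whatever the payoffs and the aspiration level. If $U_t$ has a maximizer inside a component, it is constant on that component, and one endpoint is a maximizer closer to $a_t$. So $a_{t+1}\notin\Omega$. By induction, $\Omega$ is never entered. ∎

### Proof of Corollary 1

(a) The set $D\cap(0,\frac12]$ is infinite. From any $x$, each of these distances can be traveled towards the farther corner. So every nonempty invariant set is infinite.

(b) Let $D\subset r\mathbb Z$. Choose $x\in(0,1)$ with $x,1-x\notin r\mathbb Z$. Then $(x+r\mathbb Z)\cap[0,1]$ is blind.

(c) Let $r_1+r_2\le1$. From every $x\in[0,1]$, one of the steps $+r_1$ and $-r_2$ stays in $[0,1]$. By irrationality, a sequence of such steps never repeats a point. So there is no blind set.

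Let $r_1+r_2>1$. Embed $[0,1]$ in the circle $\mathbb R/(r_1+r_2)\mathbb Z$. Each of the steps $\pm r_1,\pm r_2$ is the rotation by $r_1$ or its inverse. This rotation is irrational, so every orbit meets the arc $(1,r_1+r_2)$ in both directions. Thus only finitely many points can be reached from $x$ without leaving $[0,1]$. They form a blind set if $x$ is outside the countable orbits of $0$ and $1$. ∎

### Proof of Corollary 2

All three kernels have strictly positive Fourier transforms, so assumption 1 holds. For the city-block kernel, the $d$-fold product of $\nu_\lambda$ has constant potential. It is therefore the equilibrium measure, and proposition 3(a) applies.

The other two kernels have the form $f(|a-b|_2)$, with $f$ continuously differentiable and $f'<0$ on $(0,\infty)$. Suppose that $p$ is constant. Then $\nu\ne\delta_0$. Differentiating $p$ at the origin along a unit vector $e\ge0$ gives
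$$0=f'(0)\,\nu(\{0\})+e\cdot w,\qquad w=\int_{b\ne0}|f'(|b|_2)|\,\frac b{|b|_2}\,\nu(db)\neq0.$$
For the Gaussian kernel, $f'(0)=0$, which forces $w=0$. If $d\ge2$, then $e\cdot w$ has the same value on the coordinate vectors and on the unit diagonal, which again forces $w=0$. So neither kernel is balanced, and proposition 3(b) applies. ∎

## References

Billot, A., Gilboa, I., Schmeidler, D. (2008). Axiomatization of an exponential similarity function. *Mathematical Social Sciences* 55, 107–115.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6, 1–8.

Carazzato, D., Pratelli, A. (2022). On the existence and boundedness of minimizing measures for a general form of non-local energies. arXiv:2205.09412.

Chen, Y., Welling, M., Smola, A. (2010). Super-samples from kernel herding. *Proceedings of UAI 2010*.

Fine, N. J., Wilf, H. S. (1965). Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society* 16, 109–114.

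Gatheral, J., Schied, A., Slynko, A. (2012). Transient linear price impact and Fredholm integral equations. *Mathematical Finance* 22, 445–474.

Gilboa, I., Pazgal, A. (2001). Cumulative discrete choice. *Marketing Letters* 12, 119–130.

Gilboa, I., Schmeidler, D. (1995). Case-based decision theory. *Quarterly Journal of Economics* 110, 605–639.

Gilboa, I., Schmeidler, D. (1996). Case-based optimization. *Games and Economic Behavior* 15, 1–26.

Gilboa, I., Schmeidler, D. (1997). Act similarity in case-based decision theory. *Economic Theory* 9, 47–61.

Guerdjikova, A. (2004). A note on case-based optimization with a non-degenerate similarity function. Working paper.

Guerdjikova, A. (2008). Case-based learning with different similarity functions. *Games and Economic Behavior* 63, 107–132.

Kleinberg, R. (2004). Nearly tight bounds for the continuum-armed bandit problem. *Advances in Neural Information Processing Systems* 17.

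Leinster, T., Roff, E. (2021). The maximum entropy of a metric space. *Quarterly Journal of Mathematics* 72. arXiv:1908.11184.

López García, A., Saff, E. B. (2010). Asymptotics of greedy energy points. *Mathematics of Computation* 79, 2287–2316.
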